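# A Short Proof of the Uniform Rate for a Smooth Conditional Quantile Estimator under Right Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the almost sure uniform rate stated by Ould-Saïd and Sadki for their kernel conditional quantile estimator. The data are iid, and the censoring is independent of the lifetime and the covariate and extends beyond the support of the lifetime. The conditional distribution is Lipschitz, with density bounded below near the quantile. The proof uses an elementary recursion for the Kaplan-Meier weights and the sign of one monotone sum. We also show that their normal limit is false as stated, and prove a corrected version when the conditional density is jointly continuous at the point considered.

2020 Mathematics Subject Classification: 62G20, 62N02.

Keywords and phrases: censored data, conditional quantile, Kaplan-Meier weights, kernel estimator, uniform rate.

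## 1. Introduction

A conditional median gives a prediction that a few extreme responses cannot upset, and other conditional quantiles describe the spread around it. For censored responses, their nonparametric estimation rests on the work of Beran [1]; see Dabrowska [4]. Ould-Saïd [10] obtained a uniform rate for a kernel estimator with inverse censoring weights. Ould-Saïd and Sadki [11] smoothed this estimator in the response, and stated a uniform rate (their Theorem 1) and a normal limit (their Theorem 2). Liang and de Uña-Álvarez [8] treated mixing data, and Chaouch and Khardani [3] treated functional ergodic data. For the unsmoothed conditional distribution function, Maillot and Viallon [9] found exact uniform rates by empirical process methods.

The proofs in [11] and [3] first estimate the conditional distribution function uniformly in the response, treating its numerator and denominator separately. They use a law of the iterated logarithm for the Kaplan-Meier estimator, and then invert by Taylor's formula. For the normal limit they also need a consistent estimator of the conditional density.

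None of these steps is needed here. The Kaplan-Meier weights satisfy a triangular linear system, and the true weights satisfy the same system up to a centred sum. Subtracting the two bounds the error of every weight. The quantile is then located by the sign of a single sum at two points. For the rate we use only Hoeffding's inequality, the strong law of large numbers and the Borel-Cantelli lemma. For the normal limit we add Lindeberg's theorem.

Several ingredients are classical. The triangular system is a form of Efron's self-consistency equation [5]; see Satten and Datta [12] and Strawderman and Baer [14]. Locating a quantile by a sign is the usual treatment of sample quantiles (Serfling [13, Section 2.3]). Our covering step combines bracketing with Bernstein's exponential argument. Bounds of the order given in Lemma 1 can also be derived from the deeper results of Földes and Rejtő [6] or Bitouzé, Laurent and Massart [2]. Our contribution is the direct proof of that lemma, which we have not seen elsewhere, and the resulting short route to the theorems.

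Let $(X_i,T_i,C_i)$, $i\ge1$, be iid copies of a triple $(X,T,C)$ of real random variables. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb I_{\{T_i\le C_i\}}$ for $i\le n$. The lifetime $T$ has a continuous distribution function (df) $F$, the censoring time $C$ has df $G$, and $X$ has density $\ell$. Write $F(\cdot\mid x)$ for the conditional df of $T$ given $X=x$. For a fixed $p\in(0,1)$, the target is

$$\xi_p(x)=\inf\{t:F(t\mid x)\ge p\}.$$

Section 2 defines the estimator. Section 3 states the results and compares our assumptions with those of [11]. Section 4 gives applications, Section 5 gives the counterexample to the normal limit of [11], and Section 6 contains the proofs.

## 2. Definition of the Estimator

Put $\overline G=1-G$, and let $\tau_F,\tau_G$ be the right endpoints of $F,G$. As in [11], we suppose throughout that

$$\tau_F<\tau_G,\qquad C\text{ is independent of }(X,T).\tag{1}$$

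Thus $B=1/\overline G(\tau_F)$ is finite. Since $F$ is continuous, almost surely the $T_i$ differ from one another and from all the $C_j$.

With $Y_{(i)}$ the ordered observations and $\delta_{(i)}$ their indicators, the Kaplan-Meier estimator of $\overline G$ is

$$\overline G_n(t)=\prod_{i:\,Y_{(i)}\le t}\Bigl(1-\frac{1-\delta_{(i)}}{n-i+1}\Bigr).$$

The estimated and true weights are

$$w_i=\frac{\delta_i}{\overline G_n(Y_i)},\qquad v_i=\frac{\delta_i}{\overline G(Y_i)}\in[0,B],$$

with $w_i=0$ when $\delta_i=0$. In [11], $\overline G_n$ is set to zero from $Y_{(n)}$ onwards, which leaves the last weight undefined. Our results hold whether that weight is defined as above or taken to be zero.

Given a kernel $K$, a df $H$ and a bandwidth $h=h_n$, write $K_i(x)=K((x-X_i)/h)$ and $H_i(t)=H((t-Y_i)/h)$. The estimator of [11] is

$$\xi_{p,n}(x)=\inf\{t:F_n(t\mid x)\ge p\},\qquad F_n(t\mid x)=\frac{\sum_{i=1}^nK_i(x)w_iH_i(t)}{\sum_{i=1}^nK_i(x)}.$$

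Its value when the denominator vanishes plays no role. We work with

$$S_n(t,x)=\sum_{i=1}^nK_i(x)\bigl(w_iH_i(t)-p\bigr),$$

and write $\widetilde S_n$ for the same sum with $v_i$ in place of $w_i$. If $S_n(t,x)\ne0$, the denominator of $F_n$ is positive. As $F_n(\cdot\mid x)$ is nondecreasing and right continuous,

$$S_n(t,x)>0\ \Rightarrow\ \xi_{p,n}(x)\le t,\qquad S_n(t,x)<0\ \Rightarrow\ \xi_{p,n}(x)>t.\tag{2}$$

Finally, (1) gives $\mathbb E[v_1\mid X_1,T_1]=1$, so that

$$\mathbb E[v_1H_1(t)\mid X_1=u]=\int F(t-hz\mid u)\,dH(z).\tag{3}$$

## 3. Assumptions and Main Results

Let $\Omega\subset\mathbb R$ be compact.

**A1.** $K$ is a probability density which vanishes outside a compact interval $J\subset[-a,a]$ and is Hölder of order $\gamma\in(0,1]$ on $J$.

**A2.** $h\to0$ and $nh/\log n\to\infty$.

**A3.** There are positive constants $L,d,\gamma_1$ such that:

(i) $|F(t\mid x)-F(s\mid u)|\le L(|t-s|+|x-u|)$ for all real $s,t$ and all $x,u$ in a neighbourhood of $\Omega$;

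(ii) the conditional density satisfies $f(t\mid x)\ge\gamma_1$ for $x\in\Omega$ and $|t-\xi_p(x)|\le d$.

**A4.** $H$ is a df with $\int|z|\,dH(z)<\infty$.

**A5.** $\ell$ is Lipschitz, and $\ell\ge\gamma_0>0$ on $\Omega$.

**Comments on the assumptions.** In [11], $K$ and $H'$ are also required to have positive infima. On the whole line this is impossible for integrable functions, and we drop both requirements. A1 covers compactly supported kernels that are Hölder on $\mathbb R$. It also covers kernels, such as the uniform one, that jump at the ends of their support. For the rate we need no symmetry of $K$ and no smoothness of $H$ or $G$.

A3 consists of conditions A3(i) and A3(iii) of [11], on the sets where the proof in [11] uses them. Display (20) there applies the Lipschitz bound at points within $O(h)$ of $\Omega$. Display (33) and the Taylor step after it require the compact set $\mathcal C$, on which $f\ge\gamma_1$, to contain the points near $\xi_p(x)$. We have made these two requirements explicit.

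Put

$$\varepsilon_n=\max\Bigl\{h,\sqrt{\frac{\log n}{nh}}\Bigr\}.$$

**Theorem 1.** *Under* (1) *and* A1–A5, *there is a constant $A$ such that, almost surely, for all large $n$,*

$$\sup_{x\in\Omega}|\xi_{p,n}(x)-\xi_p(x)|\le2A\varepsilon_n.\tag{4}$$

*In particular, if $h\to0$ satisfies the bandwidth condition $\sqrt{\log\log n/n}=o(h^2)$ of* [11], *then*

$$\sup_{x\in\Omega}|\xi_{p,n}(x)-\xi_p(x)|=O\Bigl(\max\Bigl\{\sqrt{\frac{\log\log n}{nh}},\,h\Bigr\}\Bigr)\quad a.s.\tag{5}$$

**Remark 1.** Statement (5) is Theorem 1 of [11]. Its bandwidth condition gives $h\ge n^{-1/4}$ for large $n$, hence $nh^3/\log n\to\infty$. So A2 holds and $\varepsilon_n=h$ eventually, and (5) follows from (4). The bound (4) also covers smaller bandwidths, for which we do not claim (5).

For the normal limit, fix $x\in\Omega$. By (3) and A3(i), for large $n$,

$$m_n(t)=\frac{\mathbb E[K_1(x)v_1H_1(t)]}{\mathbb EK_1(x)}$$

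is a continuous df. Let $\theta_n$ be its $p$-quantile, a nonrandom number. Put $\kappa=\int K^2$ and

$$V=\int_{-\infty}^{\xi_p(x)}\frac{dF(t\mid x)}{\overline G(t)},\qquad\Sigma^2=\frac{\kappa\,(V-p^2)}{\ell(x)f^2(\xi_p(x)\mid x)}.$$

Note that $V\ge p>p^2$.

**Theorem 2.** *Assume* (1) *and* A1–A5. *Suppose that $h\log^4n\to0$, which holds if $nh^5\to0$, and that $f(\cdot\mid\cdot)$ is jointly continuous at $(\xi_p(x),x)$.*

(a) *We have $\theta_n=\xi_p(x)+O(h)$ and*

$$\sqrt{nh}\,\bigl(\xi_{p,n}(x)-\theta_n\bigr)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^2).$$

(b) *One may replace $\theta_n$ by $\xi_p(x)$ if $nh^3\to0$. One may also do so if $nh^5\to0$, $F(\cdot\mid\cdot)$ is $C^2$ near $(\xi_p(x),x)$, $\int uK(u)\,du=\int z\,dH(z)=0$ and $\int z^2dH(z)<\infty$.*

**Remark 2.** Theorem 2 of [11] centres at $\xi_p(x)$ without the conditions in (b), and has $p/\overline G(\xi_p(x))$ in place of $V$. Section 5 shows that both points need correction, so we do not prove that statement. The variance error enters at display (36) of [11]. There $\overline G(t-hz)$ is replaced by $\overline G(t)$, although $H(z)$ does not vanish for large $z$. Our expression $V-p^2$ agrees with the general variance formula (2.8) of [9]. Joint continuity of $f$ is not listed in [11], and Theorem 1 does not need it.

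## 4. Applications

### 4.1. Prediction

Since (4) is uniform, it can be evaluated at a new covariate value.

**Corollary 1.** *Under the assumptions of Theorem 1 with $p=1/2$,*

$$|\xi_{1/2,n}(X_{n+1})-\xi_{1/2}(X_{n+1})|\,\mathbb I_{\{X_{n+1}\in\Omega\}}=O(\varepsilon_n)\quad a.s.$$

### 4.2. Confidence intervals

Assume either case of Theorem 2(b). Let $\Sigma_n$ be any consistent estimator of $\Sigma$, and let $z_{1-\alpha/2}$ be the standard normal quantile. By Slutsky's theorem, the interval $\xi_{p,n}(x)\pm z_{1-\alpha/2}\Sigma_n/\sqrt{nh}$ has asymptotic level $1-\alpha$. Since $V\le p/\overline G(\xi_p(x))$, an interval built on a consistent estimate of the variance in [11] is then conservative.

## 5. An Example

Let $X,T,C$ be independent. Take $X$ standard normal, $F(t)=e^{-t^2}$ for $t\le0$, and $C$ with density $|t|e^{-t^2}$ on $\mathbb R$. Then $\tau_F=0$, $\tau_G=\infty$ and $G=F/2$ on $(-\infty,0]$. Take the Epanechnikov kernel, the standard normal df $H=\Phi$, the bandwidth $h=n^{-2/9}$ and $p=1/2$. All the assumptions of [11] hold, apart from the two impossible infimum conditions.

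The second case of Theorem 2(b) applies, and

$$V=\int_0^{1/2}\frac{du}{1-u/2}=2\log\frac43,\qquad\text{whereas}\qquad\frac{p}{\overline G(\xi_p(x))}=\frac23.$$

The statistic claimed in [11] to be asymptotically standard normal therefore has limiting variance

$$\frac{2\log(4/3)-1/4}{2/3-1/4}\approx0.78.$$

Now replace $H$ by $\Phi(\cdot-1)$, which [11] also allows. This increases $\xi_{p,n}(x)$ by exactly $h$. Since $nh^3\to\infty$, we get $\sqrt{nh}\,(\xi_{p,n}(x)-\xi_p(x))\to+\infty$ in probability.

## 6. Auxiliary Results and Proofs

The letter $c$ denotes positive constants, which may change from line to line. They do not depend on $n$, on the points $t$ and $x$, or on the number $A$ chosen below.

We use Hoeffding's inequality [7] in the following form. A sum of at most $n$ independent centred variables, each with values in an interval of length $B$, exceeds $y$ in absolute value with probability at most $2\exp(-2y^2/(nB^2))$.

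In the two lemmas the sample is labelled so that $Y_1\le\dots\le Y_n$, and $r_i=n-i+1$.

**Lemma 1.** *Under* (1), *almost surely, for all large $n$,*

$$|w_i-v_i|\le\frac{c\sqrt{n\log n}}{r_i},\qquad i=1,\dots,n.$$

**Proof.** Let

$$M(t)=\sum_{j=1}^n\Bigl(\frac{\mathbb I_{\{C_j>T_j\wedge t\}}}{\overline G(T_j\wedge t)}-1\Bigr),\qquad M^*=\max_{i\le n}|M(T_i)|.$$

These quantities do not depend on the labelling. In the original iid labelling, given $T_i$, the terms $j\ne i$ of $M(T_i)$ are independent and centred. All terms lie in $[-1,B-1]$. Hoeffding's inequality and a union bound give

$$\mathbb P\bigl(M^*>B+2B\sqrt{n\log n}\bigr)\le2n^{-7}.$$

By the Borel-Cantelli lemma, it suffices to prove that $|w_i-v_i|\le2M^*/r_i$.

Pass to the ordered labelling, and put $g_i=\prod_{j<i}(1-(1-\delta_j)/r_j)^{-1}$, so that $w_i=\delta_ig_i$. We have $r_1g_1=n$. Checking the cases $\delta_i=0$ and $\delta_i=1$ gives $r_{i+1}g_{i+1}=r_ig_i-w_i$. Hence, whenever $\delta_i=1$,

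$$r_iw_i+\sum_{j<i}w_j=n.$$

For such $i$, the fraction in the $j$th term of $M(T_i)$ equals $v_j$ if $j<i$, and equals $v_i$ if $j\ge i$. Thus

$$r_iv_i+\sum_{j<i}v_j=n+M(T_i).$$

Subtract, and write $D_i=\sum_{j\le i}(v_j-w_j)$, with $D_0=0$. We obtain

$$D_i-D_{i-1}=v_i-w_i=\frac{\delta_i}{r_i}\bigl(M(T_i)-D_{i-1}\bigr),\tag{6}$$

which also holds trivially when $\delta_i=0$. So $D_i$ is a convex combination of $D_{i-1}$ and $M(T_i)$. By induction $|D_i|\le M^*$, and then (6) gives $|w_i-v_i|\le2M^*/r_i$.

If the last weight is instead set to zero, its error is at most $B$, and the lemma still holds because $r_n=1$. ∎

**Lemma 2.** *Assume* (1), A1 *and* A4. *Fix $t_0<\tau_F$ and put $\eta_n=n^{-1/2}\log^2n$. Almost surely, for all large $n$, all $x$ and all $t\le t_0$,*

$$|S_n(t,x)-\widetilde S_n(t,x)|\le\eta_n\Bigl(nh+\sum_{i=1}^nK_i(x)\Bigr).$$

**Proof.** Fix $\tau\in(t_0,\tau_F)$. Since $\mathbb P(T\wedge C>\tau)>0$, the strong law shows that eventually $r_i\ge n/c$ whenever $Y_i\le\tau$. If $Y_i>\tau$, then $H_i(t)\le H(-(\tau-t_0)/h)\le ch$ by Markov's inequality. As $K$ is bounded, Lemma 1 gives

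$$\sum_iK_i(x)H_i(t)|w_i-v_i|\le c\sqrt{n\log n}\,\Bigl(\frac1n\sum_iK_i(x)+h\sum_i\frac1{r_i}\Bigr).$$

Since $\sum_i1/r_i\le1+\log n$, the lemma follows. ∎

We now return to the iid labelling and record three direct consequences of A1–A5. For large $n$ and $x\in\Omega$,

$$\gamma_0h/2\le\mathbb EK_1(x)\le ch.\tag{7}$$

By (3), A3(i) and A4, for all $t$,

$$\bigl|\mathbb E[v_1H_1(t)\mid X_1=u]-F(t\mid x)\bigr|\le ch\qquad\text{if }|u-x|\le ah.\tag{8}$$

Finally, $F(\tau_F\mid u)=1$ for almost every $u$ with $\ell(u)>0$, and hence by continuity for every $u$ near $\Omega$. So A3(ii) forces $\xi_p(x)+d\le\tau_F$. We apply Lemma 2 with $t_0=\tau_F-d/2$.

**Proof of Theorem 1.** Write $\varepsilon=\varepsilon_n$. Then $\varepsilon\to0$ and $nh\varepsilon^2\ge\log n$. Also $\varepsilon^3\ge(\log n)/n$, so $\eta_n\le\varepsilon$ for large $n$.

Let $\rho=h^{1/\gamma}\le h$. Cover $\Omega$ by $O(n^{1+1/\gamma})$ cells $I=\{x\in\Omega:|x-x_0|\le h\rho\}$ with centres $x_0\in\Omega$. For each cell put $t^\pm=\xi_p(x_0)\pm A\varepsilon$, where $n$ is so large that $A\varepsilon\le d/2$. By A3,

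$$\pm\bigl(F(t^\pm\mid x)-p\bigr)\ge(\gamma_1A-L)\varepsilon,\qquad x\in I.\tag{9}$$

For $A>L/\gamma_1$, this puts $\xi_p(x)$ in $[t^-,t^+]$ for all $x\in I$. We show that $\xi_{p,n}(x)$ lies there too.

Fix a cell and a sign, and define the iid variables

$$U_i=\inf_{x\in I}K_i(x)Z_i,\qquad\text{where}\quad Z_i=\pm\bigl(v_iH_i(t^\pm)-p\bigr)-\varepsilon.$$

By Lemma 2, almost surely for large $n$, for every cell and both signs,

$$\pm S_n(t^\pm,x)\ge\sum_{i=1}^nU_i-nh\varepsilon,\qquad x\in I.\tag{10}$$

We have $|Z_1|\le c$ and $|U_1|\le c\,\mathbb I_{\{|X_1-x_0|\le(a+1)h\}}$, so $\mathbb EU_1^2\le ch$.

The oscillation of $K_1$ on $I$ also vanishes unless $|X_1-x_0|\le(a+1)h$. It is at most $c\rho^\gamma=ch$ unless $(x_0-X_1)/h$ is within $\rho$ of an endpoint of $J$, an event of probability at most $ch^2$. Its expectation is therefore at most $ch^2$. Using (7), (8) and (9) at $x_0$, we get

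$$\mathbb EU_1\ge\mathbb E[K_1(x_0)Z_1]-ch^2\ge(\gamma_0\gamma_1A/2-c)\,h\varepsilon.$$

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, Markov's inequality gives, for $A$ large enough and all large $n$,

$$\begin{aligned}
\mathbb P\Bigl(\sum_iU_i\le nh\varepsilon\Bigr)&\le e^{nh\varepsilon^2}\bigl(\mathbb Ee^{-\varepsilon U_1}\bigr)^n\\
&\le\exp\bigl(nh\varepsilon^2-n\varepsilon\,\mathbb EU_1+n\varepsilon^2\,\mathbb EU_1^2\bigr)\le n^{-(\gamma_0\gamma_1A/2-c)}.
\end{aligned}$$

Choose $A$ so that, in addition, $\gamma_0\gamma_1A/2-c\ge3+1/\gamma$. These probabilities are then summable over the cells, the signs and $n$. By the Borel-Cantelli lemma and (10), almost surely for large $n$,

$$S_n(t^-,x)<0<S_n(t^+,x)\qquad\text{for every cell }I\text{ and every }x\in I.$$

By (2), $\xi_{p,n}(x)\in[t^-,t^+]$. This interval has length $2A\varepsilon$, which proves (4). Remark 1 gives (5). ∎

**Proof of Theorem 2.** Write $\xi=\xi_p(x)$, $f_0=f(\xi\mid x)$ and $K_1=K_1(x)$. By (8), $|m_n(t)-F(t\mid x)|\le ch$ for all $t$, so A3(ii) gives $\theta_n=\xi+O(h)$.

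By (3), $m_n$ has density $\mathbb E[K_1\int f(t-hz\mid X_1)\,dH(z)]/\mathbb EK_1$. We may take $f\le L$, and $f$ is continuous at $(\xi,x)$. By bounded convergence, this density tends to $f_0$ along every sequence of points tending to $\xi$. As $m_n(\theta_n)=p$, it follows that

$$m_n(t_n)-p=(f_0+o(1))(t_n-\theta_n)\qquad\text{whenever }t_n\to\xi.\tag{11}$$

(a) Fix $s\in\mathbb R$ and take $t_n=\theta_n+s/\sqrt{nh}$. Since $\mathbb EK_1\sim h\ell(x)$, (11) gives

$$\mathbb E\widetilde S_n(t_n,x)=n\,\mathbb EK_1\,\bigl(m_n(t_n)-p\bigr)=\bigl(s\ell(x)f_0+o(1)\bigr)\sqrt{nh}.$$

For the variance, $\mathbb E[v_1^2\mid X_1,T_1]=1/\overline G(T_1)$, so

$$\mathbb E\bigl[(v_1H_1(t_n)-p)^2\mid X_1=u\bigr]=\int\Bigl\{\frac{H^2((t_n-y)/h)}{\overline G(y)}-2pH\Bigl(\frac{t_n-y}h\Bigr)+p^2\Bigr\}\,dF(y\mid u).\tag{12}$$

Let $u=u_n\to x$. By A3(i) and quantile coupling, there are variables $T_n'\le\tau_F$ with df $F(\cdot\mid u_n)$ that converge almost surely to a variable $T'$ with df $F(\cdot\mid x)$. Almost surely $T'$ is neither $\xi$ nor an atom of $G$. The integrand of (12) at $T_n'$ is therefore bounded and tends to

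$$\mathbb I_{\{T'<\xi\}}\bigl(1/\overline G(T')-2p\bigr)+p^2,$$

whose mean is $V-p^2$. Thus (12) tends to $V-p^2$ uniformly over $|u-x|\le ah$. Each summand of $\widetilde S_n$ has mean $O(h)$, and $\mathbb EK_1^2\sim h\kappa\ell(x)$. Hence

$$\operatorname{Var}\widetilde S_n(t_n,x)\sim nh\,\kappa\ell(x)(V-p^2).$$

The summands are iid and uniformly bounded, and this variance tends to infinity, so Lindeberg's condition holds. By Lemma 2 and (7), the difference $S_n(t_n,x)-\widetilde S_n(t_n,x)$ is $O_{\mathbb P}(\eta_nnh)$. This is $o_{\mathbb P}(\sqrt{nh})$ because $h\log^4n\to0$. Therefore

$$\frac{S_n(t_n,x)}{\sqrt{nh}}\xrightarrow{\mathcal D}\mathcal N\bigl(s\ell(x)f_0,\ \kappa\ell(x)(V-p^2)\bigr).$$

By (2), $\mathbb P(\xi_{p,n}(x)\le t_n)$ lies between $\mathbb P(S_n(t_n,x)>0)$ and $\mathbb P(S_n(t_n,x)\ge0)$. Both tend to $\Phi(s/\Sigma)$, which proves (a).

(b) The first case follows from $\theta_n-\xi=O(h)$. In the second case, Taylor's formula and the boundedness of $F$ give, for all real $y$ and all $u$ near $x$,

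$$F(\xi+y\mid u)=p+f_0y+\partial_xF(\xi\mid x)(u-x)+O\bigl(y^2+(u-x)^2\bigr).$$

Insert this in (3) with $y=-hz$. The term linear in $z$ integrates to zero. Also $\mathbb E[K_1(X_1-x)]=O(h^3)$, by A5 and $\int uK(u)\,du=0$. Hence $m_n(\xi)-p=O(h^2)$. Now (11) with $t_n=\xi$ gives $\theta_n-\xi=O(h^2)$, which is $o((nh)^{-1/2})$ when $nh^5\to0$. ∎
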